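\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hm}{\mathcal{H}_m}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\TMS}{T_{\mathrm{MS}}}
\newcommand{\TPL}{T_{\mathrm{PL}}}
\newcommand{\DI}{\mathrm{DI}}
\newcommand{\DD}{\mathrm{DD}}

\title{A Short Proof of the $m^{-1/3}$ Coverage Law for\\
Double Integrator and Differential Drive Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $m$ robots waits for rare service requests, distributed uniformly
in a compact convex region of the plane. The robots may leave the region, and
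collisions are ignored. Savla and Frazzoli showed that, for double integrator
and differential drive robots, the optimal mean waiting time is of order
$m^{-1/3}$, and that parking at the $m$-median locations is nearly optimal for
sparse networks but far from optimal for dense ones. We give a short,
self-contained proof, which also improves all four of their constants for the
optimal cost. Both models and both bounds come from one rectangle, with sides
proportional to $t$ and $t^2$. A union bound over such rectangles gives the
lower bound, and a grid of them gives the algorithm. We also correct one
auxiliary bound of the original paper, on parked differential drive robots.
\end{abstract}

\section{Introduction}

A formation that suits a small robotic network need not suit a large one. When
the robots are far apart, the time they spend turning or accelerating is a
negligible part of each trip. When they are close together it dominates, and
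the network has to be arranged differently although nothing outside it has
changed. Savla and Frazzoli~\cite{SF} called this \emph{endogenous
reconfiguration}. They established it in the light-load case of the Dynamic
Traveling Repairperson Problem~\cite{Psaraftis,BvR}, known as the coverage
problem. Their main result is that the optimal cost for $m$ double integrator
(DI) or differential drive (DD) robots is of order $m^{-1/3}$, a rate that the
formation suited to omni-directional robots does not attain. The related
problem for Dubins vehicles is treated in~\cite{ESF,ESFB}, and \cite{survey}
surveys the area.

The lower bound in \cite{SF} uses upper and lower estimates on the area of
reachable sets, one of them taken from~\cite{EF}. It continues with an estimate
on integrated travel times, a rearrangement of minimum-time Voronoi cells and
a convex program. The two upper bounds use unrelated constructions. One relies
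on the analysis of a closed Dubins path in~\cite{ESF}, and the other on
honeycomb estimates for the $m$-median problem~\cite{Zemel}.

This paper simplifies the proof in three ways. First, the lower bound becomes
a union bound over $m$ rectangles. Second, a single grid of thin rectangles
serves both models, and its cost is an elementary average over one cell, with
no Dubins paths, teams or medians. Third, the same union bound shows that
median stationing fails in dense networks, so the honeycomb estimates are not
needed at all. No result from the literature is used.

Several ingredients are borrowed. The union bound is a familiar volume
argument in quantization theory~\cite{GL}. Savla, Bullo and Frazzoli use it
for one vehicle and many random targets~\cite[Theorem~3.1]{SBF}, and here the
roles are exchanged. Tiles whose width is quadratic in their length appear in
the bead tilings of~\cite{SBF}, and cells adapted to more general dynamics
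in~\cite{AGK}. Our DI algorithm keeps the equally spaced traffic along strips
of Strip Loitering~\cite{ESF,SF}, but changes direction by stopping, as in the
Stop-Go-Stop strategy of~\cite{SBF}. Enclosing the DI reachable set in a box,
the turn-then-drive estimate for DD robots and the argument for sparse networks
all follow~\cite{SF}.

\section{Problem Formulation and Preliminary Concepts}

This section recalls the model of \cite{SF} and states the result.

\subsection*{Problem Formulation}

The environment $\Q\subset\mathbb{R}^2$ is compact and convex, with area
$\A>0$. Its projection on the vertical axis has length $W$. The bounds of
\cite{SF} are stated for a square, for which we take $W=\sqrt{\A}$. Requests
arrive as a Poisson process of rate $\lambda$, at independent uniform locations
in $\Q$, and a request is served when one of $m$ identical robots reaches it.
As in \cite{SF}, the robots move in the whole plane and do not obstruct one
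another.

The position $p$ of a DI robot satisfies $\|\dot p\|\le v_{\max}$ and
$\|\ddot p\|\le u_{\max}$. A DD robot has a position $p$, a heading $\theta$
and wheel speeds $w_l,w_r\in[-w_{\max},w_{\max}]$, with
\[
\dot p=\sigma(\cos\theta,\sin\theta),\qquad
\sigma=\frac{w_l+w_r}{2},\qquad \dot\theta=\frac{w_r-w_l}{2\rho}.
\]
To treat the two models together, we write
\[
(v,u)=(v_{\max},u_{\max})\ \text{ for DI},\qquad
(v,u)=(w_{\max},w_{\max}^2/\rho)\ \text{ for DD}.
\]
These parameters are fixed throughout. The constraints on the wheel speeds are
equivalent to
\begin{equation}\label{eq:dd}
|\sigma|+\rho|\dot\theta|\le v .
\end{equation}
In particular, a DD robot can drive a distance $d$, forward or backward, in
time $d/v$, and can turn on the spot through an angle $\phi$ in time
$\rho\phi/v$.

An algorithm steers the robots without knowledge of future requests. If $T_j$
is the waiting time of the $j$-th request, the \emph{coverage cost} of the
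algorithm is $\lim_{j\to\infty}\lim_{\lambda\to0^+}\E[T_j]$. Our estimates hold
for upper and lower limits alike, so the existence of these limits plays no
role. The infimum of the cost over all algorithms is $\Topt$. A superscript DI
or DD specifies the model, and statements without one apply to both.

\subsection*{Endogenous Reconfiguration}

Section~\ref{sec:alg} describes two algorithms, Median Stationing (MS) and
Parallel Lanes (PL), with costs $\TMS$ and $\TPL$. The following is the main
result of \cite{SF}, with PL in place of the two algorithms used there for
dense networks.

\begin{maintheorem}
For DI robots and for DD robots, $\Topt\in\Theta(m^{-1/3})$, and
\[
\lim_{m/\A\to0^+}\frac{\TMS}{\Topt}=1,\qquad
\lim_{m\to\infty}\frac{\TPL}{\TMS}=0,\qquad
\limsup_{m\to\infty}\frac{\TPL}{\Topt}<\infty .
\]
Here and below, $\Q$ is held fixed whenever $m\to\infty$.
\end{maintheorem}

Theorems \ref{thm:lower}--\ref{thm:DI} prove this with explicit constants. A
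remark after each theorem compares its constants with those of \cite{SF}.

\section{Lower Bounds}

Our lower bounds rest on the following observation.

\begin{lemma}[Area bound]\label{lem:area}
Let $q$ be uniform in $\Q$ and let $T\ge0$ be a random variable. Suppose that
for each $t>0$ there is a fixed set, of area at most $\alpha(t)$, that contains
$q$ whenever $T\le t$. Then, for every $t_0>0$,
\[
\E[T]\ge\int_0^{t_0}\Big(1-\frac{\alpha(t)}{\A}\Big)\,dt .
\]
\end{lemma}

\begin{proof}
We have $\E[T]=\int_0^\infty\Pr[T>t]\,dt$ and $\Pr[T\le t]\le\alpha(t)/\A$.
\end{proof}

\subsection*{Reachable Sets}

Place the origin at the initial position of a robot, and point the $x$-axis
along its initial velocity or heading. For a DI robot at rest, any direction
will do.

\begin{lemma}[Enclosing rectangles]\label{lem:box}
During the time interval $[0,t]$, a DI robot with initial speed $v_0$ stays in
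\[
\big[-\tfrac12ut^2,\ v_0t+\tfrac12ut^2\big]\times
\big[-\tfrac12ut^2,\ \tfrac12ut^2\big],
\]
and a DD robot stays in $[-vt,vt]\times[-\tfrac14ut^2,\tfrac14ut^2]$. These
rectangles have areas $uv_0t^3+u^2t^4$ and $uvt^3$, respectively.
\end{lemma}

\begin{proof}
At time $s\le t$, the DI robot is within distance $us^2/2$ of $(v_0s,0)$. For
the DD robot, let $d=\int_0^t|\sigma|$ and $\phi=\int_0^t|\dot\theta|$. By
\eqref{eq:dd}, $d+\rho\phi\le vt$. Hence $|x|\le d\le vt$. Since
$|\sin\theta|\le\phi$ throughout,
$|y|\le d\phi\le(vt)^2/(4\rho)=ut^2/4$.
\end{proof}

\begin{theorem}[Lower bound on the coverage cost]\label{thm:lower}
For both models,
\[
\liminf_{m\to\infty}\ m^{1/3}\,\Topt\ge\frac34\Big(\frac{\A}{uv}\Big)^{1/3}.
\]
\end{theorem}

\begin{proof}
Take any algorithm, any $\lambda$ and any $j$, and condition on the states of
the robots when the $j$-th request arrives. Its location $q$ is still uniform.
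If $T_j\le t$, then $q$ lies in one of the $m$ rectangles of
Lemma~\ref{lem:box}. Lemma~\ref{lem:area}, with $\alpha(t)=m(uvt^3+u^2t^4)$ and
$t_0=(\A/(uvm))^{1/3}$, gives
\[
\E[T_j]\ge\int_0^{t_0}\Big(1-\frac{t^3}{t_0^3}-\frac{ut^4}{vt_0^3}\Big)dt
=\frac34\,t_0-\frac{u}{5v}\,t_0^2 .
\]
The same bound therefore holds for $\Topt$, and $t_0^2=O(m^{-2/3})$.
\end{proof}

\begin{remark}
In this notation, Theorem~1 of \cite{SF} is the same statement with $3/4$
replaced by $2^{-1/3}/24\approx0.033$ for DI robots and by
$(6/5)^{1/3}/5\approx0.213$ for DD robots.
\end{remark}

\section{Algorithms and their Analyses}\label{sec:alg}

We first reduce the analysis to a single request.

\begin{remark}
Each algorithm below keeps idle robots in a stationary or periodic formation,
and handles requests one at a time in order of arrival. Setting up the
formation takes at most some time $B$, independent of $\lambda$, and so does
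serving a request and then restoring the formation. Thus $T_j\le(j+1)B$. With
probability $e^{-j\lambda B}$, which tends to $1$ as $\lambda\to0^+$, the first
$j$ interarrival times exceed $B$, and then the $j$-th request finds the
formation intact. It therefore suffices to bound the mean wait of one uniform
request that meets the intact formation at an arbitrary instant.
\end{remark}

\subsection*{The Median Stationing (MS) Algorithm}

Given $m$ points in the plane, let $r$ be the distance from a uniform
$q\in\Q$ to the nearest of them. An \emph{$m$-median} is a choice of points
that minimizes $\E[r]$, and $\Hm$ denotes the minimum. It is attained by points
of $\Q$, because projecting the points onto $\Q$ does not increase $r$. The MS
algorithm of \cite{SF} parks the robots at an $m$-median, with arbitrary
headings. The nearest robot serves a request by a fastest path and then
returns.

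\begin{theorem}[Analysis of the MS algorithm]\label{thm:MS}
For both models and every $m$,
\[
\frac{\Hm}{v}\le\Topt\le\TMS\le\frac{\Hm}{v}+\frac{\beta v}{2u},
\qquad \Hm\ge\frac23\sqrt{\frac{\A}{\pi m}},
\]
where $\beta=1$ for DI and $\beta=\pi$ for DD. For all sufficiently large $m$,
\[
\TMS^{\DI}\ge\frac45\Big(\frac{\A}{u^2m}\Big)^{1/4},\qquad
\TMS^{\DD}\ge\frac16\Big(\frac{\A}{u^2m}\Big)^{1/4}.
\]
\end{theorem}

\begin{proof}
No robot is faster than $v$, so $\Topt\ge\Hm/v$. Compared with travel at speed
$v$, a DI robot loses at most $v/(2u)$ by accelerating from rest. A DD robot
loses at most $\pi\rho/(2v)=\pi v/(2u)$ by first turning its front or back
toward the target. The bound on $\Hm$ is Lemma~\ref{lem:area} with $T=r$,
$\alpha(t)=m\pi t^2$ and $t_0=\sqrt{\A/(\pi m)}$.

Let $t_1=(\A/(u^2m))^{1/4}$. For DI robots at rest, Lemma~\ref{lem:box} allows
$\alpha(t)=mu^2t^4$, and Lemma~\ref{lem:area} with $t_0=t_1$ gives $4t_1/5$.

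For DD robots, let $\ell=\sqrt{\A/m}$. In a square grid of side $\sqrt2\,\ell$,
only $(1+o(1))m/2$ squares meet $\Q$, and every point of $\Q$ is within $\ell$
of one of their centers. So $\Hm\le\ell$ for large $m$, and by Markov's
inequality the part of $\Q$ where $r>2\ell$ has area at most $\A/2$. By
Lemma~\ref{lem:box}, any other target served within time $t$ lies in a
$4\ell\times\frac12ut^2$ rectangle centered at its robot and aligned with it.
Lemma~\ref{lem:area}, with $\alpha(t)=\A/2+2m\ell ut^2$ and $t_0=t_1/2$, gives
\[
\TMS^{\DD}\ge\int_0^{t_1/2}\Big(\frac12-\frac{2t^2}{t_1^2}\Big)dt
=\frac{t_1}{6}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:MS} implies Theorem~2 of \cite{SF}, and the DI half of its
Theorem~3 with $4/5$ in place of $0.321$. The DD half of that theorem asserts
$\liminf_m\TMS^{\DD}\ge\pi\rho/(4w_{\max})$. Its proof assumes that a robot
must first turn toward the target, and the assertion is false for the fastest
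paths that MS prescribes. Indeed, consider a target $(x,y)$ at distance $r>0$,
in the coordinates of Lemma~\ref{lem:box}, and put $d=\sqrt{\rho r}$. The robot
can drive to $(x-d,0)$, turn through at most $r/d$, and drive to the target, in
total time at most $(2r+3d)/v$. By Jensen's inequality,
$\TMS^{\DD}\le(2\Hm+3\sqrt{\rho\Hm})/v=O(m^{-1/4})$. The order $m^{-1/4}$ in
Theorem~\ref{thm:MS} is thus the true one, and it suffices for the Main
Theorem.
\end{remark}

\subsection*{The Parallel Lanes (PL) Algorithm}

Fix a cruising speed $c$, with $c=v$ for DD robots and any $c\in(0,v)$ for DI
robots. For a small time $h>0$, Lemma~\ref{lem:box} suggests cells with sides
\[
a=ch,\qquad b=uh^2 .
\]
Take a grid of rectangles with horizontal side $a$ and vertical side $2b$, and
keep those that meet $\Q$. Their union lies within distance $a+2b$ of $\Q$, so
its area $\A_h$ tends to $\A$ as $h\to0$. By convexity, the rectangles kept in
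each row are consecutive. Cut each row lengthwise into two strips. Each strip
consists of $a\times b$ \emph{cells}, and its horizontal midline is a
\emph{lane}. The numbers $N$ of cells and $n$ of lanes satisfy
\begin{equation}\label{eq:count}
N=\frac{\A_h}{uch^3},\qquad n\le\frac{W}{uh^2}+4 .
\end{equation}

For each model we shall give a formation of at most $(K+o(1))h^{-3}$ robots,
in which a request uniform in any one cell has mean wait at most
$(\mu+o(1))h$, uniformly over the cells. Given $m$, the algorithm takes
$h=1.01\,(K/m)^{1/3}$. For large $m$ there are then enough robots, and the
spare ones stay parked. The mean wait over $\Q$ is at most $\A_h/\A$ times the
mean wait over the union of the cells. Therefore
\begin{equation}\label{eq:PL}
\limsup_{m\to\infty}\ m^{1/3}\,\TPL\le1.01\,\mu K^{1/3}.
\end{equation}
It remains to describe the two formations and to read off $K$ and $\mu$.

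\paragraph{Differential drive robots.}
Park a robot, headed along the lane, at each point where a lane meets a
vertical side of a cell. A request in a cell is assigned to the \emph{farther}
of the two robots at the ends of that cell, which keeps the angle of the turn
small. The robot turns its front or back toward the target, drives to it, and
retraces its motion.

\begin{theorem}[Analysis of the PL algorithm for DD robots]\label{thm:DD}
The coverage cost satisfies
\[
\limsup_{m\to\infty}\ m^{1/3}\,\TPL^{\DD}\le1.11\Big(\frac{\A}{uv}\Big)^{1/3}
=\frac{1.11}{w_{\max}}(\rho\A)^{1/3}.
\]
\end{theorem}

\begin{proof}
The formation has $N+n$ robots, so $K=\A/(uv)$ by \eqref{eq:count}. Let $x$ and
$y$ be the horizontal and vertical distances from the assigned robot to a
uniform point of the cell. They are independent, and uniform on $[a/2,a]$ and
$[0,b/2]$, respectively. The robot turns through $\arctan(y/x)\le y/x$ and
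drives at most $x+y$. Since $\rho=v^2/u$, the mean wait is at most
\[
\frac1v\,\E\Big[x+y+\rho\,\frac yx\Big]
=\frac1v\Big(\frac{3a}{4}+\frac b4+\rho\cdot\frac b4\cdot\frac{2\ln2}{a}\Big)
=\Big(\frac34+\frac{\ln2}{2}\Big)h+\frac{uh^2}{4v}.
\]
Thus \eqref{eq:PL} holds with $\mu=1.097$, and $1.01\mu<1.11$.
\end{proof}

\begin{remark}
Theorem~5 of \cite{SF} gives this bound for its Median Clustering algorithm,
with $1.15$ in place of $1.11$.
\end{remark}

\paragraph{Double integrator robots.}
By Theorem~\ref{thm:MS}, DI robots parked at the medians respond too slowly,
so here they circulate. Extend each lane by $2a$ at both ends. In a row whose
lanes are $k$ cells long, consider the following motion.
\begin{enumerate}
\item Traverse one extended lane at speed $c$, in time $(k+4)h$.
\item Brake to rest, in time $c/u$.
\item Move sideways by $b$, from rest to rest, to the line of the other lane,
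in time $2h$.
\item Accelerate to speed $c$ in the reverse direction, in time $c/u$.
\end{enumerate}
The robot is now entering the other extended lane, and repeating the four steps
closes a loop. Add a pause shorter than $h$ at one of the stops, so that the
period is a multiple of $h$. Fill the loop with robots that follow this motion
at time intervals $h$. Every point of every lane is then passed once every $h$
time units.

Suppose that a request appears at time $0$, at distance $y$ from the lane of
its cell. Let $z$ be its projection on that lane, and put $s=\sqrt{2y/u}\le h$.
The request is assigned to the robot due to pass $z$ at a time
$t\in[s,s+h)$. Since $t<2h$, this robot is already on the extended lane. It
coasts until time $t-s$, and then accelerates at rate $u$ perpendicular to the
lane, toward the target. At time $t$ it has moved sideways by $us^2/2=y$, so it
is at the target. Afterwards it brakes, travels to one of the stops of its
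loop, and waits there until its vacant place comes around.

Speeds in the loop and on the way to a target are at most $\sqrt{c^2+u^2h^2}$.
Since $c<v$, these motions are admissible for small $h$.

\begin{theorem}[Analysis of the PL algorithm for DI robots]\label{thm:DI}
For every fixed cruising speed $c\in(0,v_{\max})$,
\[
\limsup_{m\to\infty}\ m^{1/3}\,\TPL^{\DI}
\le1.18\Big(\frac{\A+2Wc^2/u}{uc}\Big)^{1/3}.
\]
\end{theorem}

\begin{proof}
A row with $2k$ cells has period less than $(2k+13)h+4c/u$. Summing over the
$n/2$ rows, the formation has at most $N+\frac n2\big(13+\frac{4c}{uh}\big)$
robots. By \eqref{eq:count} we may take $K=(\A+2Wc^2/u)/(uc)$.

Let the request be uniform in a cell. Then $2y/b$ is uniform on $[0,1]$, so
$s=h\sqrt{2y/b}$ has mean $2h/3$. Given $y$, the point $z$ is uniform on a
segment of length $ch$. Its passage time is therefore uniform modulo $h$, and
$t-s$ has mean $h/2$. Hence $\E[t]=7h/6$. Thus \eqref{eq:PL} holds with
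$\mu=7/6$, and $1.01\mu<1.18$.
\end{proof}

\begin{remark}
For a square, Theorem~4 of \cite{SF} bounds the same quantity for its Strip
Loitering algorithm by
\[
\frac{1.238}{v^*}\big(\rho^*\A+10.38\,{\rho^*}^2\sqrt{\A}\big)^{1/3}
=1.238\Big(\frac{\A+10.38\,W{v^*}^2/u}{uv^*}\Big)^{1/3},
\]
where $v^*\le v_{\max}$ is a particular speed and $\rho^*={v^*}^2/u$.
Theorem~\ref{thm:DI} with $c=0.9\,v^*$ gives a smaller bound for all values of
the parameters, because $1.18/0.9^{1/3}<1.223$.
\end{remark}

\begin{proof}[Proof of the Main Theorem]
Since $\Topt\le\TPL$, Theorems \ref{thm:lower}, \ref{thm:DD} and \ref{thm:DI}
show that both costs are in $\Theta(m^{-1/3})$, which also gives the third
limit. By Theorem~\ref{thm:MS}, $\TMS\in\Omega(m^{-1/4})$, so
$\TPL/\TMS=O(m^{-1/12})$. This gives the second limit. The same theorem yields
\[
1\le\frac{\TMS}{\Topt}\le1+\frac{3\beta v^2}{4u}\sqrt{\frac{\pi m}{\A}},
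\]
which gives the first.
\end{proof}

\section{Conclusion}

The exponent $1/3$ comes from a rectangle. In a short time $t$, a robot of
either kind reaches an area of order at most $t\cdot t^2$, so $m$ robots need a
time of order $m^{-1/3}$ to reach most of the environment. A grid of such
rectangles attains this order, with DD robots parked on its lanes and DI robots
moving along them.

The constants obtained here are not claimed to be sharp. For DD robots, the
upper and lower bounds differ by a factor of $1.48$ in every compact convex
environment of positive area. For DI robots, the gap also reflects the time
spent reversing at the ends of the lanes. We have not determined the exact
asymptotic constant for either model.

\end{document}
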